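\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathrsfs,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tg}{\bar{\boldsymbol\rho}}
\newcommand{\gen}{\mathscr{L}}
\newcommand{\SN}{\mathcal{S}_N}

\begin{document}

\title{Feedback exponential stabilization of GHZ states\\ via a maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liang, Amini and Mason on almost sure exponential stabilization of a Greenberger-Horne-Zeilinger (GHZ) state by $z$-type and $x$-type non-demolition measurements and one control Hamiltonian. Under their conditions on the feedback controller and the control Hamiltonian, and their local Lyapunov condition, we obtain the same bound on the sample Lyapunov exponent for every initial state. A maximum principle shows that every nonempty compact invariant set contains the target, and this turns a local supermartingale estimate into a global one. The proof needs neither the support theorem nor a recurrence estimate. It covers perfect and imperfect measurements at once, and it removes the original condition on the gradient of the feedback. The explicit convergence rates of the original paper follow as applications.
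\end{abstract}

\section{Introduction}
GHZ states are a basic source of multipartite entanglement in quantum information processing. A continuous non-demolition measurement can drive a register of qubits towards one of them, but the outcome is random. The role of feedback is to select the outcome in advance.

The conditional state of a monitored system obeys a stochastic master equation~\cite{BG09}. Mirrahimi and van Handel~\cite{MvH07} designed switching controllers which stabilize such equations globally. Liang, Amini and Mason obtained exponential stabilization by continuous feedback, for angular momentum systems in~\cite{LAM19} and for GHZ states in~\cite{LAM20}. The main theorem of the latter paper, \cite[Theorem~10]{LAM20}, deduces a global almost sure convergence rate from a Lyapunov inequality near the target.

Its proof first studies the rank and the purity of the solution. It then passes to a deterministic control system by the support theorem, constructs inputs steering that system close to the target, and deduces that every neighborhood of the target is reached almost surely. Convergence follows from local stability and the strong Markov property, and the rate is estimated afterwards. Later works~\cite{LA22,LOT23} also proceed through recurrence and local stability, and so does the recent tutorial~\cite[Section~5.3]{LZGD26}, whose stabilization theorem assumes a one-sided separation of the measurement eigenvalues.

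Here we prove \cite[Theorem~10]{LAM20}, under the weaker assumptions \textbf{(A0)}--\textbf{(A4)} below, without constructing any trajectory. There are two steps.
\begin{enumerate}
\item By maximizing linear functions over a nonempty compact invariant set, we show that the set contains the target.
\item We regard the probability of converging at a given rate as a function of the initial state. The minimizers of its lower semicontinuous envelope form a compact invariant set, so the target is a minimizer. The Lyapunov condition shows that the envelope equals one at the target. Hence the probability is one everywhere.
\end{enumerate}
Apart from well-posedness of the equation, only elementary It\^o calculus and linear algebra are used.

Several ingredients have earlier sources. Lemma~\ref{lem:max} is a case of the known necessary conditions for invariance of a closed set, and its proof by a stochastic Taylor expansion follows the idea of~\cite{BQRT}. The propagation of kernel vectors in Lemma~\ref{lem:target} adapts a computation from the proof of~\cite[Lemma~9]{LAM20}. There it is made along deterministic trajectories and carries factors $1-\eta_k$, which vanish for perfect detectors. We make it with the It\^o drift, on the part of an invariant set where the feedback is nonzero; this is why we need no restriction on the efficiencies or on the gradient of the feedback. Taking small powers of a Lyapunov function is classical~\cite{Kha12}, as is the invariance of the set where a superharmonic function is minimal.

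Section~\ref{sec:model} describes the model and the assumptions. Section~\ref{sec:main} contains the whole proof of the main theorem. In Section~\ref{sec:rates}, we derive the explicit rates of \cite[Theorems~11 and~12]{LAM20}.

\textit{Notations:} We write $A^*$ for the conjugate transpose of $A$, $\|A\|$ for its operator norm, and $[A,B]=AB-BA$. The Euclidean norm is $|\cdot|$. Probability and expectation for the solution starting at $\rho$ are denoted by $\mathbb P_\rho$ and $\mathbb E_\rho$. We set $\log 0=-\infty$.

\section{Multi-qubit systems under continuous measurements}\label{sec:model}
For $\mathbf n$ qubits, let $N=2^{\mathbf n}$ and $\SN:=\{\rho\in\mathbb C^{N\times N}|\,\rho=\rho^*\geq0,\ \Tr(\rho)=1\}$. The closed-loop system is the It\^o equation
\begin{equation}\label{SME}
d\rho_t=F(\rho_t)dt+\sum_{k=1}^m\sqrt{\eta_k}\,G_k(\rho_t)dW_k(t),
\end{equation}
where $W$ is a standard $m$-dimensional Wiener process, $\eta_k\in(0,1]$, and
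\begin{align*}
F(\rho)&:=-i[H_0+u(\rho)H_1,\rho]+\sum_{k=1}^m\big(L_k\rho L_k-\tfrac12L_k^2\rho-\tfrac12\rho L_k^2\big),\\
G_k(\rho)&:=L_k\rho+\rho L_k-2\Tr(L_k\rho)\rho.
\end{align*}
The matrices $H_0,H_1,L_k$ are Hermitian. There are $m_z=m-1$ measurements of $z$-type and one of $x$-type, with strengths $M_k>0$:
\[
L_k=\sqrt{M_k}\,\mathrm{diag}\big(l^{(k)}_1,\dots,l^{(k)}_{N/2},l^{(k)}_{N/2},\dots,l^{(k)}_1\big)\quad(k\leq m_z),\qquad L_m=\sqrt{M_m}\,\sigma_x^{\otimes\mathbf n}.
\]
In the canonical basis $|1\rangle,\dots,|N\rangle$, the GHZ vectors are $\mathrm{ghz}^\pm_\nu=(|\nu\rangle\pm|N+1-\nu\rangle)/\sqrt2$ for $1\leq\nu\leq N/2$. We list this orthonormal basis as $e_0,\dots,e_{N-1}$. The GHZ states are the projections $e_je_j^*$, and the target is $\tg=e_0e_0^*$, with $e_0=\mathrm{ghz}^{\boldsymbol\epsilon}_{\mathbf k}$. Write $L_ke_j=\lambda_{k,j}e_j$ and
\begin{align*}
p(\rho)&:=\Tr(\rho\tg),& P_k(\rho)&:=\lambda_{k,0}-\Tr(L_k\rho),\\
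\Theta_u(\rho)&:=u(\rho)\Tr(i[H_1,\rho]\tg),& \mathscr V_k(\rho)&:=\Tr(L_k^2\rho)-\Tr(L_k\rho)^2\geq0.
\end{align*}
The Bures distance to the target is $d_B(\rho,\tg)=(2-2\sqrt{p(\rho)})^{1/2}$. The \emph{sample Lyapunov exponent} of a solution is $\limsup_{t\to\infty}\frac1t\log d_B(\rho_t,\tg)$.

Our assumptions are the following.
\begin{enumerate}
\item[\textbf{(A0)}] $H_0$, like the $L_k$, is diagonal in the GHZ basis.
\item[\textbf{(A1)}] The numbers $l_\nu:=\sum_{k=1}^{m_z}l^{(k)}_\nu$, $1\leq\nu\leq N/2$, are pairwise distinct.
\item[\textbf{(A2)}] $u\in\mathcal C^1(\SN,\mathbb R)$, $u(\tg)=0$, and $u(\rho)[H_1,\rho]\neq0$ at every GHZ state $\rho\neq\tg$.
\item[\textbf{(A3)}] The vectors $e_0$, $H_1^le_0$ and $L_kH_1^le_0$, with $l\geq1$ and $1\leq k\leq m$, span a space of dimension at least $N-1$.
\item[\textbf{(A4)}] If $0<p(\rho)<1$ and $P_k(\rho)=0$ for all $k$, then $2p(\rho)\sum_{k=1}^{m_z}\eta_k\mathscr V_k(\rho)>\Theta_u(\rho)$.
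\end{enumerate}
All of them follow from the hypotheses of \cite[Theorem~10]{LAM20}. The first three carry the same names there. Assumption \textbf{(A3)} is condition (ii) of \cite[Lemma~9]{LAM20}, and \textbf{(A4)} is condition (iii) restricted to $p>0$. Condition (i) of that lemma, which concerns $\nabla u$, is not assumed.

By \textbf{(A1)}, the vectors $(\lambda_{k,j})_{k\leq m}$, $0\leq j<N$, are distinct. We can therefore fix a real linear combination $L=\sum_k\beta_kL_k$ with simple eigenvalues. By \textbf{(A0)} and interpolation, $H_0$ is a polynomial in $L$.

As in~\cite{LAM20}, we rely on the standard well-posedness of~\eqref{SME}: for $u\in\mathcal C^1$ and any initial state, there is a pathwise unique continuous solution, and it stays in $\SN$ (see \cite[Section~3]{MvH07} and \cite[Chapter~5]{BG09}). The coefficients being Lipschitz on $\SN$, the solution is a Markov process and is Feller, that is, $\rho\mapsto\mathbb E_\rho\varphi(\rho_t)$ is continuous whenever $\varphi$ is. The coefficients vanish at $\tg$, so by uniqueness a solution which reaches $\tg$ remains there.

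Let $\gen$ be the infinitesimal generator of~\eqref{SME}, let $D_k$ be the derivative along the vector field $\sqrt{\eta_k}G_k$, and put $D=(D_1,\dots,D_m)$. It\^o's formula reads
\begin{equation}\label{Ito}
d\varphi(\rho_t)=\gen\varphi(\rho_t)dt+D\varphi(\rho_t)\cdot dW_t,
\end{equation}
and $\gen f(\rho)=f(F(\rho))$ when $f$ is linear. The flow of $G_k$ is $\rho\mapsto e^{sL_k}\rho e^{sL_k}/\Tr(e^{2sL_k}\rho)$. These flows commute because the $L_k$ do, so $D_jD_k=D_kD_j$.

\section{Almost sure exponential stabilization}\label{sec:main}
Assumptions \textbf{(A0)}--\textbf{(A4)} are in force throughout this section. A compact set $E\subseteq\SN$ is called \emph{invariant} if $\mathbb P_\rho(\rho_t\in E)=1$ for all $\rho\in E$ and $t\geq0$.

\subsection{Preliminary results on invariant sets}
\begin{lemma}[Maximum principle]\label{lem:max}
Let $E$ be a compact invariant set and $f$ a real linear function on Hermitian matrices. If $f|_E$ has a local maximum at $x$, then
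\[
\text{(a) } Df(x)=0,\qquad\text{(b) }\gen f(x)\leq0,\qquad\text{(c) }\gen f(x)\leq\tfrac12\textstyle\sum_kD_k^2f(x).
\]
\end{lemma}
\begin{proof}
Start the solution at $x$ and let $t\downarrow0$. Set $\Delta_t:=f(\rho_t)-f(x)$. By invariance and continuity of paths, $\mathbb P_x(\Delta_t>0)\to0$. Thus any limit in law of $\Delta_t/\sqrt t$ or of $\Delta_t/t$ is almost surely nonpositive.

For a polynomial $\varphi$, the functions $\gen\varphi$ and $D\varphi$ are bounded and continuous. So~\eqref{Ito} and the It\^o isometry give
\begin{equation}\label{Taylor}
\varphi(\rho_t)=\varphi(x)+D\varphi(x)\cdot W_t+o(\sqrt t),
\end{equation}
where remainders are measured in $L^2(\mathbb P_x)$. Hence $\Delta_t/\sqrt t$ converges in law to $Df(x)\cdot\zeta$, with $\zeta$ a standard Gaussian vector. This forces (a).

Now apply~\eqref{Taylor} to each $D_kf$ and insert the result in~\eqref{Ito} for $f$. Since the matrix $Q_{jk}:=D_jD_kf(x)$ is symmetric, the It\^o isometry yields
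\[
\Delta_t=t\gen f(x)+\sum_{j,k}Q_{jk}\int_0^tW_j\,dW_k+o(t)
=t\gen f(x)+\tfrac12\big(W_t\cdot QW_t-t\,\Tr(Q)\big)+o(t).
\]
Therefore $\gen f(x)+\frac12(\zeta\cdot Q\zeta-\Tr(Q))\leq0$ almost surely. Taking the expectation gives (b). Since $0$ is in the support of $\zeta$, we also get (c).
\end{proof}

\begin{lemma}\label{lem:target}
Every nonempty compact invariant set $E$ contains $\tg$.
\end{lemma}
\begin{proof}
Suppose that $\tg\notin E$.

\emph{Step 1: $p$ vanishes on $E$.} Let $y$ maximize $p$ on $E$, and suppose $p(y)>0$. Note that $p(y)<1$. From~\eqref{SME},
\[
\gen p=-\Theta_u,\qquad D_kp=2\sqrt{\eta_k}\,pP_k,\qquad D_kP_k=-2\sqrt{\eta_k}\,\mathscr V_k.
\]
By (a), all $P_k(y)$ vanish, and so $D_k^2p(y)=-4\eta_kp(y)\mathscr V_k(y)$. Then (c) reads $\Theta_u(y)\geq2p(y)\sum_{k=1}^m\eta_k\mathscr V_k(y)$, contrary to \textbf{(A4)}. Thus $p=0$ on $E$, which means that $\rho e_0=0$ for all $\rho\in E$.

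\emph{Step 2: $E$ contains a GHZ state.} Let $x$ maximize $f(\rho)=\Tr(L\rho)$ on $E$. By (a),
\[
0=\sum_k\frac{\beta_k}{\sqrt{\eta_k}}D_kf(x)=2\big(\Tr(L^2x)-\Tr(Lx)^2\big).
\]
As $L$ has zero variance in the state $x$, the range of $x$ lies in an eigenspace of $L$. Hence $x$ is a GHZ state, and \textbf{(A2)} gives $u(x)\neq0$ and $[H_1,x]\neq0$.

\emph{Step 3: a common kernel.} Set
\[
O:=\{\rho\in E|\,u(\rho)\neq0\},\qquad Z:=\bigcap_{\rho\in O}\ker\rho.
\]
The first two steps give $e_0\in Z\subseteq\ker x$. Let $z\in Z$. For every $w\in\mathbb C^N$, the linear function $\rho\mapsto\mathbf{Re}\{w^*\rho z\}$ vanishes on $O$, which is open in $E$. By (b), $\mathbf{Re}\{w^*F(\rho)z\}\leq0$ on $O$. Since $w$ is arbitrary,
\begin{equation}\label{kernel}
0=F(\rho)z=i\rho\big(H_0+u(\rho)H_1\big)z+\sum_k\big(L_k\rho L_kz-\tfrac12\rho L_k^2z\big),\qquad\rho\in O.
\end{equation}
Multiplying on the left by $z^*$ gives $\sum_k(L_kz)^*\rho(L_kz)=0$, so $\rho L_kz=0$ for each $k$. Thus $Z$ is stable under every $L_k$, hence under $L$ and $H_0$. Equation~\eqref{kernel} now reduces to $u(\rho)\rho H_1z=0$ for $\rho\in O$, so $Z$ is stable under $H_1$ as well.

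By \textbf{(A3)}, $\dim Z\geq N-1$, and therefore $Z=\ker x$. The Hermitian matrix $H_1$ preserves the kernel of the orthogonal projection $x$, so $[H_1,x]=0$. This contradicts Step~2.
\end{proof}

\subsection{From a local estimate to global convergence}
\begin{lemma}\label{lem:global}
Let $U$ be continuous on $\SN$ and $\mathcal C^2$ on $\SN\setminus\{\tg\}$, with $U(\tg)=0$. Suppose that, for some $b,\theta,\gamma>0$, we have $U\geq b\,d_B(\cdot,\tg)^\theta$ on $\SN$ and $\gen U\leq-\gamma U$ on a punctured neighborhood of $\tg$. Then, for every initial state, the sample Lyapunov exponent is almost surely at most $-\gamma/\theta$.
\end{lemma}
\begin{proof}
Put $X_t:=e^{\gamma t}U(\rho_t)$ and $h(\rho):=\mathbb P_\rho(\sup_tX_t<\infty)$. It suffices to show that $h\equiv1$.

Choose $\delta>0$ such that $\gen U\leq-\gamma U$ on $\{0<U\leq\delta\}$. We claim that
\begin{equation}\label{local}
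h\geq1-U/\delta\quad\text{on }\SN.
\end{equation}
Only the case $0<U(\rho)<\delta$ needs a proof. Let $\tau:=\inf\{t|\,X_t\geq\delta\}$ and, for $n>1/U(\rho)$, let $\tau_n:=\inf\{t|\,U(\rho_t)\leq1/n\}$. By~\eqref{Ito}, $X_{t\wedge\tau\wedge\tau_n}$ is a supermartingale, so $\delta\,\mathbb P_\rho(\tau\leq t\wedge\tau_n)\leq U(\rho)$. Since $\tg$ is absorbing, a path with $\tau<\infty$ avoids $\tg$ on $[0,\tau]$, and so has $\tau\leq\tau_n$ for large $n$. Letting $t,n\to\infty$, we get $\mathbb P_\rho(\tau<\infty)\leq U(\rho)/\delta$, which implies~\eqref{local}.

The event defining $h$ is unchanged by a time shift of the path, so $h(\rho)=\mathbb E_\rho h(\rho_t)$ by the Markov property. Let $h_*$ be the largest lower semicontinuous function below $h$. It is an increasing limit of continuous functions, so $\rho\mapsto\mathbb E_\rho h_*(\rho_t)$ is lower semicontinuous by the Feller property. This function is also below $h$, and hence
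\[
\mathbb E_\rho h_*(\rho_t)\leq h_*(\rho).
\]
It follows that the nonempty compact set on which $h_*$ attains its minimum is invariant. By Lemma~\ref{lem:target}, it contains $\tg$. The right-hand side of~\eqref{local} is continuous, so $h_*(\tg)=1$. We conclude that $h\geq h_*\geq h_*(\tg)=1$.
\end{proof}

\subsection{Main result}
We can now prove \cite[Theorem~10]{LAM20}.
\begin{theorem}\label{thm:main}
Assume \textbf{(A0)}--\textbf{(A4)}, with $\eta_1,\dots,\eta_m\in(0,1]$. Let $V$ be continuous on $\SN$ and $\mathcal C^2$ on $\SN\setminus\{\tg\}$, and suppose that, for some $C,C_1,C_2>0$,
\begin{enumerate}
\item[(i)] $C_1d_B(\rho,\tg)\leq V(\rho)\leq C_2d_B(\rho,\tg)$ for all $\rho\in\SN$;
\item[(ii)] $\limsup_{\rho\to\tg}\gen V(\rho)/V(\rho)\leq-C$.
\end{enumerate}
Set $g:=DV/V$ and $K:=\liminf_{\rho\to\tg}|g(\rho)|^2$. Then, for every $\rho_0\in\SN$,
\[
\limsup_{t\to\infty}\frac1t\log d_B(\rho_t,\tg)\leq-C-\frac K2\qquad a.s.
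\]
In particular, $\tg$ is almost surely exponentially stable.
\end{theorem}
\begin{proof}
Let $0<c<C+K/2$, and take $\theta\in(0,1)$ so small that $c<C+(1-\theta)K/2$. On a punctured neighborhood of $\tg$,
\[
\gen(V^\theta)=\theta V^\theta\Big(\frac{\gen V}{V}-\frac{1-\theta}{2}|g|^2\Big)\leq-\theta c\,V^\theta.
\]
Lemma~\ref{lem:global} with $U=V^\theta$ bounds the exponent by $-c$. Let $c$ increase to $C+K/2$ along a sequence.
\end{proof}

\section{Explicit rates and feedback controller design}\label{sec:rates}
This section gives applications and is not needed for Theorem~\ref{thm:main}. Define $a_j:=\big(\sqrt{\eta_k}(\lambda_{k,j}-\lambda_{k,0})\big)_{k\leq m}\in\mathbb R^m$ and
\[
\kappa_0:=\min\big\{|a|^2\,\big|\,a\in\mathrm{conv}(a_1,\dots,a_{N-1})\big\},\qquad\kappa_1:=\min_{j\geq1}|a_j|^2>0.
\]
Put $p_j:=e_j^*\rho e_j$, $q:=1-p=\sum_{j\geq1}p_j$ and $\bar a:=\sum_{j\geq1}p_ja_j=-(\sqrt{\eta_k}P_k)_{k\leq m}$. Then $q\leq d_B(\rho,\tg)^2\leq2q$, and~\eqref{SME} gives
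\begin{equation}\label{pop}
Dp_j=2p_j(a_j-\bar a),\qquad Dq=2p\,\bar a,\qquad\gen q=\Theta_u,\qquad|\gen p_j|\leq2\|H_1\|\,|u|\sqrt{p_j}.
\end{equation}
The last bound uses $\gen p_j=-iu\,e_j^*[H_1,\rho]e_j$ and $|\rho e_j|^2\leq p_j$.

\begin{corollary}\label{cor:special}
Assume \textbf{(A0)}--\textbf{(A3)}, $\kappa_0>0$ and $\limsup_{\rho\to\tg}\Theta_u(\rho)/d_B(\rho,\tg)^2\leq0$. Then, for every $\rho_0\in\SN$, the sample Lyapunov exponent is almost surely at most $-\kappa_0$.
\end{corollary}
\begin{proof}
We have $|\bar a|^2\geq\kappa_0q^2$. So the $P_k$ vanish simultaneously only at $\tg$, and \textbf{(A4)} holds. For $V=\sqrt q$, \eqref{pop} gives $g=p\,\bar a/q$ and $\gen V/V=\Theta_u/(2q)-|g|^2/2$. Theorem~\ref{thm:main} applies with $C=\kappa_0/2$ and $K\geq\kappa_0$.
\end{proof}

In the next result, the constant $\kappa_1$ corresponds to the rate found by Benoist and Pellegrini~\cite{BP} for the uncontrolled equation. The Lyapunov function is a variant of the sum of square roots used in~\cite{LAM20}, modified so as to be smooth away from the target.

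\begin{corollary}\label{cor:general}
Assume \textbf{(A0)}--\textbf{(A4)} and $u(\rho)=o(d_B(\rho,\tg))$ as $\rho\to\tg$. Then, for every $\rho_0\in\SN$, the sample Lyapunov exponent is almost surely at most $-\kappa_1$.
\end{corollary}
\begin{proof}
Fix $\alpha,\varepsilon\in(0,1)$, and set $r_j:=p_j+\varepsilon q$ and $U:=\sum_{j\geq1}r_j^\alpha$. This function is smooth away from $\tg$, and $U\geq q^\alpha$. Let $R:=\max_j|a_j|$, so that $|\bar a|\leq Rq$. For $j\geq1$, \eqref{pop} shows that $\gen r_j=o(r_j)$ as $\rho\to\tg$, and that
\[
\Big|\frac{Dr_j}{2r_j}-a_j\Big|=\frac{|\varepsilon p\,\bar a-\varepsilon q\,a_j-p_j\bar a|}{r_j}\leq Rq+2R\,\frac{\varepsilon q}{r_j}.
\]
Using $|v|^2\geq|a_j|^2-2R|v-a_j|$, we obtain
\[
\gen(r_j^\alpha)=\alpha r_j^\alpha\Big(\frac{\gen r_j}{r_j}-2(1-\alpha)\Big|\frac{Dr_j}{2r_j}\Big|^2\Big)
\leq-2\alpha(1-\alpha)r_j^\alpha\Big(\kappa_1-4R^2\frac{\varepsilon q}{r_j}-o(1)\Big).
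\]
Since $r_j\geq\varepsilon q$, we have $r_j^{\alpha-1}\varepsilon q\leq(\varepsilon q)^\alpha\leq\varepsilon^\alpha U$. Summing over $j$ gives
\[
\limsup_{\rho\to\tg}\gen U/U\leq-2\alpha(1-\alpha)(\kappa_1-4NR^2\varepsilon^\alpha).
\]
For small $\varepsilon$, Lemma~\ref{lem:global} with $\theta=2\alpha$ bounds the exponent by $-(1-\alpha)(\kappa_1-5NR^2\varepsilon^\alpha)$. Let $\varepsilon\to0$ and then $\alpha\to0$ along sequences.
\end{proof}

\begin{remark}
These corollaries contain Theorems~11 and~12 of~\cite{LAM20}. Put $\Gamma_z:=\min_{k\leq m_z}\eta_kM_k$, $\Gamma_m:=\min_{k\leq m}\eta_kM_k$ and $\ell:=\min_{\nu\neq\nu'}|l_\nu-l_{\nu'}|$.

In Theorem~11, the numbers $l_\nu-l_{\mathbf k}$, $\nu\neq\mathbf k$, have a common sign and modulus at least $(1+c)\sqrt{m_z}$, where $c>0$ is denoted there by $c_+$ or $-c_-$. Let $a$ be a convex combination of $a_1,\dots,a_{N-1}$ giving weight $1-s$ to the index of $\mathrm{ghz}_{\mathbf k}^{-\boldsymbol\epsilon}$. Its last coordinate has modulus at least $2\sqrt{\Gamma_m}(1-s)$. The Cauchy-Schwarz inequality for the other coordinates then gives
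\[
|a|^2\geq\Gamma_m\big((1+c)^2s^2+4(1-s)^2\big)\geq2\Gamma_m\min\{c,1\}^2.
\]
So $\kappa_0\geq2\Gamma_m\min\{c,1\}^2$, which is the rate stated there.

Likewise, $\kappa_1\geq\min\{\Gamma_z\ell^2/m_z,\,4\eta_mM_m\}$. This is twice the rate of Theorem~12, which assumes in addition that $\rho_0$ is positive definite and that $u=O(d_B(\cdot,\tg)^{\zeta})$ for some $\zeta>1$.
\end{remark}

\begin{example}
Assume \textbf{(A0)}, \textbf{(A1)}, \textbf{(A3)}, and that $H_1$ commutes with no GHZ state other than possibly $\tg$. Take $u=\omega\sum_kP_k^2$ with $\omega\neq0$, a variant of the controllers of~\cite{LAM20}. It is nonzero at the other GHZ states, so \textbf{(A2)} holds. At a state as in \textbf{(A4)}, we have $\Theta_u=0$ and $\mathscr V_m=0$. Such a state is not a GHZ state, so some $\mathscr V_k$ with $k\leq m_z$ is positive, and \textbf{(A4)} holds. Finally $u=O(q^2)$, and Corollary~\ref{cor:general} bounds the exponent by $-\kappa_1$.
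\end{example}

\section{Conclusion and perspectives}
Under \textbf{(A0)}--\textbf{(A4)}, the global part of the stabilization problem comes down to one fact: the target belongs to every nonempty compact invariant set. Given this fact, a single local supermartingale inequality yields both the convergence and its rate. Lemma~\ref{lem:global} uses no other quantum feature of the model, so it would be natural to try the same approach when the feedback is computed from an estimated or reduced filter, as in~\cite{LA22,LOT23}. Those systems have additional invariant sets, which would need a separate argument.

\end{document}
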